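\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bQ}{\mathbf{Q}}

\title{Tight Dimension-Free Bounds for Semi-Supervised Learning With Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the quality of an autoencoder translates into classification accuracy when labels are scarce. The relevant quantity is the excess loss: the number of nats per input by which the autoencoder's description of the data, weights included, exceeds the entropy. Suppose the inputs form $K$ clusters, and that within a cluster any two sets at distance $\eta$ have probabilities whose product is at most $e^{-\tau}$. Then $n\gg K$ labels suffice to match the best classifier of margin $\eta$, however complex, up to an additional error of $(\text{excess loss})/\tau$. This is asymptotically optimal, including the constant. Neither the input dimension, the bottleneck dimension nor the reconstruction error enters the bound. Since $\tau$ typically grows linearly with the dimension, the autoencoder may waste a constant number of nats per coordinate. We also find a sharp threshold. If the excess on each cluster is below $\tau/2$, one label per cluster gives exponentially small error. Above $\tau/2$, no dimension-independent number of labels suffices.
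\end{abstract}

\section{Introduction}

An autoencoder (AE) maps an input to a code and tries to recover the input from that code. It is trained without labels, and is often used to reduce the number of labels that a classifier needs. It is not obvious why this should work, since the training objective rewards every detail of the input and never mentions the classes.

Epstein and Meir (2019) raised this question and gave a first answer. Accurate reconstruction keeps clusters apart in the code space, so the semi-supervised learning (SSL) method of Singh et al.\ (2008) can be run in the bottleneck dimension $N_b$ instead of the input dimension $N$. Two difficulties remain. The unlabeled sample must still be exponential in $N_b$. The reconstruction error must also be less than half the distance between clusters, a condition that failed in their experiments.

We remove both difficulties by measuring an AE by its \emph{excess} loss $\Ex$, the gap to the best loss that any AE could achieve. Let the weights take $H$ nats to describe, and let $M$ be the total number of inputs. We prove that, with few labels and up to lower-order terms,
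\begin{equation}\label{eq:law}
\text{classification error}\ \le\ L^*_\eta+\frac{\Ex+H/M}{\tau}.
\end{equation}
Here $L^*_\eta$ is the smallest margin loss among \emph{all} classifiers of margin $\eta$, and $\tau$ measures concentration within a cluster at scale $\eta$. The reason is that a concentrated distribution generates a pair of inputs from opposite classes with probability at most $e^{-\tau}$. A code that groups such a pair together therefore wastes $\tau$ nats.

For typical $N$-dimensional clusters whose size is comparable to the margin, $\tau$ is proportional to $N$. The bound is then controlled by the excess loss \emph{per coordinate}. It applies to AEs that are very poor density estimates, even to those that place only $e^{-\Omega(N)}$ of their mass on the data.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:gen} treats AEs with Lipschitz decoders, Section~\ref{sec:ssl} treats arbitrary AEs, and Section~\ref{sec:lower} gives the lower bounds.

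Our contributions are as follows. \emph{(i)} We prove \eqref{eq:law} for AEs with a mixture prior and a Lipschitz decoder, trained by any algorithm. The classifier is a vote on the AE's own discrete code, and nothing is assumed about the data. A variant covers the squared loss. \emph{(ii)} When the data form concentrated clusters, we obtain the same bound from \emph{any} AE, and we locate the threshold below which the clusters are recovered exactly. \emph{(iii)} We show that both \eqref{eq:law} and the threshold are sharp.

\section{Related Work}\label{sec:related}

Hinton and Zemel (1994) interpreted the AE objective as a description length, and the same objective defines the variational AE (Kingma and Welling, 2014). Versions with a discrete code component are used for SSL and for clustering (Kingma et al., 2014; Jiang et al., 2017). Recently, Chong and Feng (2026) gave rates for AE-based semi-supervised generative learning that depend on the latent dimension and on smoothness, and Hu et al.\ (2026) studied how many bits a representation needs in order to serve a family of tasks.

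Rigollet (2007) and Singh et al.\ (2008) analyze the cluster assumption through density estimation, which is exponentially costly in the dimension. Parametric analyses of unlabeled data (Castelli and Cover, 1995; Ge et al., 2024) rely on the fitted model approaching the true distribution. With a misspecified model, unlabeled data can hurt (Cozman et al., 2003). In our results the model may be almost singular with respect to the truth.

Downstream error has been bounded by an unsupervised loss for language modeling (Saunshi et al., 2021), for prediction between conditionally independent views (Lee et al., 2021), and for contrastive learning (HaoChen et al., 2021). There the unsupervised task is tied to the labels through a prediction target or through augmentations. Wei et al.\ (2021) use an expansion assumption related to ours, and their sample bounds depend on the complexity of the classifier. Here the task is plain compression and the classifier is unrestricted.

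Two lines of work are closest to our arguments. Salmona et al.\ (2022) use Gaussian isoperimetry to show that a Lipschitz generator cannot fit separated modes. Section~\ref{sec:gen} turns an obstruction of this kind into a classification guarantee. In list-decodable learning (Charikar et al., 2017; Steinhardt et al., 2018; Diakonikolas et al., 2018), the mean of a sub-Gaussian component of weight $\alpha$ is located to within $O(\sqrt{\ln(1/\alpha)})$ by a short list. This has the same scaling as Theorem~\ref{thm:threshold}, which handles nonlinear boundaries, needs one example per cluster, and has the exact constant.

Our tools are classical. We use the index of resolvability (Barron and Cover, 1991), the reverse information projection (Csisz\'ar and Tusn\'ady, 1984; Li, 1999), weighted majority (Littlestone and Warmuth, 1994), and the information bound on selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017).

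\section{Background}\label{sec:background}

\subsection{Autoencoders and Their Excess Loss}

The input space $(\X,d)$ is a finite metric space, such as $\{0,1\}^N$ or a grid in $\R^N$. Its size appears in none of our bounds. Inputs have distribution $\D$, with entropy $\mathrm{Ent}(\D)$. Logarithms are natural. We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_P F\le \KL(P\|\Pi)+\ln\E_\Pi e^{F}.
\end{equation}

An AE with weights $w$ consists of a possibly random encoder $\enc_w(\cdot|x)$, a prior $\pi_w$ on codes $z$, and a decoder $\dec_w(\cdot|z)$, which is a distribution on $\X$. Its loss is the cost of the code plus the cost of reconstruction,
\[
l_w(x)=\KL\big(\enc_w(\cdot|x)\,\|\,\pi_w\big)-\E_{z\sim\enc_w(\cdot|x)}\ln\dec_w(x|z).
\]
Let $Q_w$ be the law of the decoder's output when $z\sim\pi_w$. By \eqref{eq:dv}, $l_w\ge-\ln Q_w$. Hence the \emph{excess loss}
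\[
\Ex(w)=\E_{\D}\, l_w(x)-\mathrm{Ent}(\D)
\]
is at least $\KL(\D\|Q_w)$. Its infimum over all AEs is zero.

For a family of AEs with a prior $\Theta_0$ on the weights, put
\begin{equation}\label{eq:rM}
r_M=\inf_{\Theta}\Big\{\E_{w\sim\Theta}\,\Ex(w)+\frac{\KL(\Theta\|\Theta_0)}{M}\Big\}.
\end{equation}
If $\Theta_0$ is uniform on at most $e^H$ AEs, then $r_M\le\min_w\Ex(w)+H/M$. A single pretrained AE is the case $H=0$.

\subsection{Semi-Supervised Learning and Clusters}

The learner receives $n\ge1$ labeled examples, $m\ge0$ unlabeled ones, and a test input, all independent. We list the inputs in this order as $\bx=(x_1,\dots,x_M)$, where $M=n+m+1$. The learner may process all $M$ inputs together. Labels are $\pm1$ unless stated otherwise, and $\err$ is the overall probability of mislabeling $x_M$. Our benchmark is
\[
L^*_\eta=\min\big\{\Pr[x\notin A_y]:\ A_+,A_-\subseteq\X,\ d(A_+,A_-)\ge\eta\big\}.
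\]
It is zero when the two classes are at distance at least $\eta$.

For comparison, Singh et al.\ (2008) consider regular clusters in $\R^N$ whose margin is at least of order $((\log m)^2/m)^{1/N}$. They match a learner that knows the clusters up to an additional loss of
\begin{equation}\label{eq:singh}
O\Big(\frac1m+n\Big(\frac{(\log m)^2}{m}\Big)^{1/N}\Big).
\end{equation}
Epstein and Meir (2019) replace $N$ by $N_b$. In exchange, the margin $\eta$ becomes roughly $(\eta-2\mu)/C$, where $\mu$ is the reconstruction error and $C$ is the Lipschitz constant of the decoder.

We use a quantitative form of the requirement that a cluster be connected.

\begin{definition}
A distribution $\nu$ is \emph{$(\eta,\tau)$-cohesive} if $\nu(A)\nu(B)\le e^{-\tau}$ whenever $d(A,B)\ge\eta$. It is \emph{$\rho$-concentrated} if $\E_\nu e^{\lambda(f-\E_\nu f)}\le e^{\lambda^2\rho^2/2}$ for all $\lambda\in\R$ and all $1$-Lipschitz $f$.
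\end{definition}

Both are standard forms of concentration of measure (Ledoux, 2001). Applying Chernoff's bound to $d(x',A)-d(x,A)$, for independent $x,x'\sim\nu$, shows that
\begin{equation}\label{eq:tau}
\text{a $\rho$-concentrated distribution is $(\eta,\tau)$-cohesive with }\ \tau=\frac{\eta^2}{4\rho^2}.
\end{equation}
Product distributions on $\{0,1\}^N$ have $\rho^2=N/4$ in the Hamming metric. The standard Gaussian and its restrictions to convex sets have $\rho=1$. The uniform distribution on the unit ball of $\R^N$ has $\rho^2=O(1/N)$. A $C$-Lipschitz map multiplies $\rho$ by at most $C$, and passing to a relative density bounded by $\kappa$ lowers $\tau$ by at most $2\ln\kappa$.

Throughout, $\eta>0$, $\tau\ge1$ and $0<\epsilon\le1$, and ``cohesive'' means $(\eta,\tau)$-cohesive. The lower-order terms in \eqref{eq:law} are a factor $1+3\epsilon$ and the additive term
\[
\delta=\frac{5K}{\epsilon n}+8e^{-\epsilon\tau/2}.
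\]

\section{Generalization Bounds for Autoencoders}\label{sec:gen}

We begin with AEs whose code has a discrete part. We show that a small training loss forces the label into that part.

\begin{definition}
An AE is \emph{cohesive} if its code is a pair $z=(c,v)$ with $c\in[K]$, and for each $c$ the law of the decoder's output under $z\sim\pi(\cdot|c)$ is cohesive.
\end{definition}

A training algorithm maps $\bx$ to a distribution $\Theta_\bx$ on the weights, from which $w$ is drawn. We assume that it ignores the order of the inputs, which a random shuffle ensures. Its \emph{excess training loss} is
\[
r=\E\Big[\frac1M\sum_{i=1}^M l_w(x_i)+\frac{\KL(\Theta_\bx\|\Theta_0)}{M}\Big]-\mathrm{Ent}(\D).
\]
An algorithm that minimizes this objective has $r\le r_M$. A pretrained AE has $r=\Ex(w)$.

After training, we encode each input and keep only $c_1,\dots,c_M$. The test input is labeled by a \emph{soft vote}. Choose $t$ uniformly from $\{0,\dots,n\}$, draw $h:[K]\to\{\pm1\}$ with probability proportional to $\exp(-\epsilon\,\#\{i\le t:h(c_i)\ne y_i\})$, and output $h(c_M)$. This only requires counting the labels that share the test input's discrete code.

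\begin{theorem}\label{thm:cohesive}
For every distribution of labeled examples, every family of cohesive AEs and every training algorithm, the soft vote satisfies
\[
\err\le(1+3\epsilon)\Big(L^*_\eta+\frac{r}{\tau}\Big)+\delta .
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The theorem covers the usual variational AE with a Gaussian mixture prior.

\begin{corollary}\label{cor:binary}
Let $\X=\{0,1\}^N$ with the Hamming metric. Suppose that in every AE of the family, the prior of $v\in\R^{N_b}$ given $c$ is Gaussian with identity covariance. Suppose that the decoder draws the pixels independently with means $g(c,v)\in[0,1]^N$, where $g(c,\cdot)$ is $C$-Lipschitz in the Euclidean norm. Then for every relative margin $\gamma$ with $\tau=\gamma^2N/(1+4C^2)\ge1$,
\[
\err\le(1+3\epsilon)\Big(L^*_{\gamma N}+\frac{1+4C^2}{\gamma^2}\cdot\frac rN\Big)+\delta .
\]
\end{corollary}

\begin{proof}
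Let $f$ be $1$-Lipschitz and fix $c$. Given $v$, the variable $f(x)$ is sub-Gaussian with variance proxy $N/4$. Coupling the pixels one at a time gives
\[
\big|\E[f|v]-\E[f|v']\big|\le\|g(c,v)-g(c,v')\|_1\le C\sqrt N\,\|v-v'\|_2 .
\]
So the output is $\rho$-concentrated with $\rho^2=N/4+C^2N$. Apply \eqref{eq:tau} and Theorem~\ref{thm:cohesive}.
\end{proof}

The weights contribute $H/(MN)$ to $r/N$. It is thus the number of training \emph{pixels}, rather than images, that must exceed the size of the network.

Now let $\X\subset\R^N$ be Euclidean, and consider a deterministic decoder $g$ with the squared loss
\[
l^\sigma(x)=\KL\big(\enc(\cdot|x)\,\|\,\pi\big)+\frac{\E\|x-g(z)\|^2}{2\sigma^2}.
\]
Let $\Ex_\sigma$ be the gap between $\E_\D\, l^\sigma$ and its infimum over all encoders, priors and decoders. The next bound allows the reconstruction error to be arbitrarily larger than the margin.

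\begin{theorem}\label{thm:squared}
Suppose that the support of $\D$ is covered by $J$ convex sets, that the label is constant on each, and that sets with different labels are at distance at least $\eta$. Fix an AE with code $(c,v)$, $c\in[K]$, whose prior for $v$ given $c$ is Gaussian with identity covariance and whose decoder is $C$-Lipschitz in $v$. If $\tau=\eta^2/(16C^2)\ge1$, the soft vote satisfies
\[
\err\le(1+3\epsilon)\,\frac{32\max(C^2,\sigma^2)}{\eta^2}\,\big(\Ex_\sigma+\ln J\big)+\delta .
\]
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:cohesive} and \ref{thm:squared}}\label{sec:proof}

We first bound the fraction of inputs that are grouped with the wrong class, and then analyze the vote. In the two lemmas, the inputs may lie in any separable metric space.

Consider laws $R$ of a pair $(x,c)$, $c\in[K]$, for which every conditional law $R(\cdot|c)$ is cohesive. Let $\mathcal N$ be the set of all mixtures of the product laws $R^{\otimes M}$. For exchangeable triples $(x_i,y_i,c_i)_{i\le M}$, define the \emph{impurity}
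\[
\Imp=\frac1M\min_{h:[K]\to\{\pm1\}}\#\{i:h(c_i)\ne y_i\}.
\]

\begin{lemma}[Impurity costs code length]\label{lem:imp}
Let $A_+,A_-$ be closed sets at distance at least $\eta$, and let $L=\Pr[x_1\notin A_{y_1}]$. Let $P$ be the law of $(\bx,\bc)$. For every $\Pi\in\mathcal N$,
\[
\E\,\Imp\le(1+\epsilon)\Big(L+\frac{\KL(P\|\Pi)+K\ln2}{M\tau}+2e^{-\epsilon\tau/2}\Big).
\]
\end{lemma}

\begin{proof}
Put $u_i=\pm1$ if $x_i\in A_\pm$, and $u_i=0$ otherwise. Among the indices with $c_i=k$, let $a_k$ have $u_i=1$ and let $b_k$ have $u_i=-1$. Set
\[
Z=\#\{i:u_i=0\},\qquad G=\min_h\#\{i:u_i\neq h(c_i)\}=Z+\sum_k\min(a_k,b_k).
\]
Under $R^{\otimes M}$, conditionally on $\bc$, a given pattern $\mathbf u$ has probability at most
\[
\prod_k R(A_+|k)^{a_k}R(A_-|k)^{b_k}\le\prod_k e^{-\tau\min(a_k,b_k)}=e^{-\tau(G-Z)} .
\]
For every $s>0$ it follows that
\[
\E\big[e^{\tau(G-Z)-sG}\,\big|\,\bc\big]\le\sum_{\mathbf u}e^{-sG}\le\sum_h\sum_{\mathbf u}e^{-s\#\{i:u_i\ne h(c_i)\}}=2^K(1+2e^{-s})^M .
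\]
Averaging gives the same bound under $\Pi$. By \eqref{eq:dv},
\[
(\tau-s)\,\E_PG\le\tau\,\E_PZ+\KL(P\|\Pi)+K\ln2+2Me^{-s}.
\]
Take $s=\epsilon\tau/(1+\epsilon)\ge\epsilon\tau/2$, so that $\tau-s=\tau/(1+\epsilon)$.

If $h(c_i)\ne y_i$, then either $u_i\ne h(c_i)$ or $u_i=-y_i$. Hence $M\cdot\Imp\le G+W$, where $W=\#\{i:u_i=-y_i\}$. The lemma follows because $\E(Z+W)=ML$ and $\tau\ge1$.
\end{proof}

\begin{lemma}[Voting]\label{lem:vote}
For exchangeable triples, the soft vote satisfies
\[
\err\le(1+\epsilon)\Big(\E\,\Imp+\frac{K\ln2}{\epsilon(n+1)}\Big).
\]
\end{lemma}

\begin{proof}
Let $p_t$ be the conditional probability that the vote based on the first $t$ examples mislabels example $t+1$. By exchangeability, $\err=\frac1{n+1}\E\sum_{t=0}^np_t$.

The total weight of all $h$ starts at $2^K$, and example $t+1$ multiplies it by $1-(1-e^{-\epsilon})p_t$. Comparing the final total with the weight of any single $h$ gives
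\[
(1-e^{-\epsilon})\sum_{t=0}^np_t\le K\ln2+\epsilon\,\#\{i\le n+1:h(c_i)\ne y_i\}.
\]
Choose $h$ to attain $\Imp$, as a function of the unordered sample. The count on the right then has expectation $(n+1)\E\,\Imp$. Finally, $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$.
\end{proof}

Since $(1+\epsilon)^2\le1+3\epsilon\le4$ and $6\ln2<5$, the two lemmas give
\begin{equation}\label{eq:key}
\err\le(1+3\epsilon)\Big(L+\frac{\KL(P\|\Pi)}{M\tau}\Big)+\delta\qquad\text{for every }\Pi\in\mathcal N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cohesive}]
Compare two laws of the inputs, weights and codes:
\[
\D^{\otimes M}(\bx)\,\Theta_\bx(dw)\prod_i\enc_w(dz_i|x_i)\qquad\text{and}\qquad\Theta_0(dw)\prod_i\pi_w(dz_i)\,\dec_w(x_i|z_i).
\]
Expanding the logarithm of their ratio shows that the KL divergence of the first from the second is $Mr$. The $(\bx,\bc)$-marginal of the first is $P$. That of the second is some $\Pi\in\mathcal N$, because the AEs are cohesive. Data processing gives $\KL(P\|\Pi)\le Mr$. Apply \eqref{eq:key} with sets that attain $L^*_\eta$.
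\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:squared}]
Let $j=j(x)$ index a convex set that contains $x$. Then $\bar x=\E[x|z,j]$ lies in the same set. With $P_z$ the law of the code, put
\[
e_1=\KL(P_z\|\pi),\qquad e_2=\frac{\E\|\bar x-g(z)\|^2}{2\sigma^2}.
\]
By orthogonality, and with $I$ denoting mutual information,
\[
\E\, l^\sigma=I(x;z)+\frac{\E\|x-\bar x\|^2}{2\sigma^2}+e_1+e_2 .
\]
Consider a competing AE with code $(z,j)$, prior equal to the law of $(z,j)$, and decoder $\bar x$. Its loss is $I(x;z,j)+\E\|x-\bar x\|^2/(2\sigma^2)$, and $I(x;z,j)\le I(x;z)+\ln J$. Therefore $e_1+e_2\le\Ex_\sigma+\ln J$.

Let $A_\pm$ be the closed $\eta/4$-neighborhood of the union of the convex sets labeled $\pm1$. These neighborhoods are at distance at least $\eta/2$. Markov's inequality gives $\Pr[g(z)\notin A_y]\le32\sigma^2e_2/\eta^2$.

Under the prior, $g(z)$ given $c$ is $C$-concentrated, and hence $(\eta/2,\tau)$-cohesive. Apply \eqref{eq:key} at scale $\eta/2$ to the triples $(g(z_i),y_i,c_i)$, with $\Pi$ the image of $\pi^{\otimes M}$. The theorem follows from $\KL(P\|\Pi)/(M\tau)\le16C^2e_1/\eta^2$.
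\end{proof}

\section{Autoencoders and Semi-Supervised Learning}\label{sec:ssl}

An arbitrary AE need not expose the classes in its code. It may have no discrete code, and its decoder may be discontinuous. We now move the cohesion assumption from the network to the data, and obtain exactly the same bound.

\begin{theorem}\label{thm:main}
Fix any family of AEs with a prior $\Theta_0$, and fix $K,\eta,\tau,\epsilon$. There is a semi-supervised learner such that, whenever $\D$ is a mixture of $K$ cohesive distributions,
\[
\err\le(1+3\epsilon)\Big(L^*_\eta+\frac{r_M}{\tau}\Big)+\delta .
\]
\end{theorem}

The components may overlap and have any weights, and the labels are arbitrary. For a pretrained AE we have $r_M=\Ex(w)$, and no further unlabeled data is needed. Some assumption such as cohesion is necessary. The uniform distribution on a large $\eta$-separated set, with labels fixed at random, has a perfect AE and $L^*_\eta=0$, but cannot be learned from few labels.

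The idea is to replace the given AEs by a cohesive model that compresses at least as well. Mixtures of $K$ cohesive distributions do not form a convex set, so we make the replacement for the whole sample at once.

\begin{proof}
Let $\bQ=\int Q_w^{\otimes M}\,\Theta_0(dw)$. For every $\Theta$, inequality \eqref{eq:dv} gives
\[
-\ln\bQ(\bx)\le\E_{w\sim\Theta}\sum_il_w(x_i)+\KL(\Theta\|\Theta_0).
\]
Hence $\KL(\D^{\otimes M}\|\bQ)\le Mr_M$, which we may assume is finite.

Write $\Pi_\X$ for the $\bx$-marginal of $\Pi\in\mathcal N$. The learner fits $\mathcal N$ to the output of the AEs by maximum likelihood:
\begin{equation}\label{eq:proj}
\Pi\in\operatorname*{arg\,max}_{\Pi'\in\mathcal N}\ \sum_{\bx:\,\bQ(\bx)>0}\bQ(\bx)\ln\Pi'_\X(\bx).
\end{equation}
This step uses no data. The learner then draws $\bc\sim\Pi(\cdot|\bx)$ for the observed inputs and applies the soft vote.

The maximum exists. Cohesion is a closed condition, so $\mathcal N$ is the convex hull of a compact set in finite dimension. The objective is upper semicontinuous. It is finite somewhere, because a distribution of full support with an atom of mass at least $1-e^{-\tau}$ is cohesive. In particular, $\Pi_\X>0$ on the support of $\bQ$.

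By assumption, some $\Pi'\in\mathcal N$ has $\Pi'_\X=\D^{\otimes M}$. The objective cannot increase along $(1-t)\Pi+t\Pi'$. Differentiating at $t=0$ yields
\[
\E_{\D^{\otimes M}}\frac{\bQ(\bx)}{\Pi_\X(\bx)}\le1 .
\]
By Jensen's inequality,
\[
\KL(\D^{\otimes M}\|\Pi_\X)=\KL(\D^{\otimes M}\|\bQ)+\E\ln\frac{\bQ(\bx)}{\Pi_\X(\bx)}\le Mr_M .
\]
The law $P$ of $(\bx,\bc)$ has the same conditional distribution of $\bc$ as $\Pi$, so $\KL(P\|\Pi)\le Mr_M$. The triples are exchangeable because $\Pi$ is. Apply \eqref{eq:key}.
\end{proof}

The theorem extends to deterministic AEs with a quantized bottleneck, with no Lipschitz condition on either half of the network.

\begin{corollary}
Let $\D$ be a mixture of $K$ cohesive distributions. Consider a deterministic AE with $e^b$ possible codes, whose code has entropy $b-\Delta$ and whose reconstruction $\hat x$ satisfies $d(x,\hat x)\le\mu$ almost surely. There is a learner that sees only the codes and the $n$ labels, and satisfies
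\[
\err\le(1+3\epsilon)\big(L^*_{\eta+4\mu}+\Delta/\tau\big)+\delta .
\]
\end{corollary}

\begin{proof}
Under each component, $\hat x$ is $(\eta+2\mu,\tau)$-cohesive. Taking $\mu$-neighborhoods of the optimal sets shows that $(\hat x,y)$ has margin loss at most $L^*_{\eta+4\mu}$ at scale $\eta+2\mu$. Let $Q$ be the law of a decoded uniform code. By data processing, the law of $\hat x$ has divergence at most $\Delta$ from $Q$. Apply Theorem~\ref{thm:main} on the set of reconstructions, to the AE with a constant code and decoder $Q$.
\end{proof}

An error linear in the excess loss arises when the AE spends its excess on a few clusters. If no cluster is modeled too badly, the clusters can be recovered exactly.

Adapting Singh et al.\ (2008), call a learner \emph{clairvoyant} if it is told which of the $n$ labeled inputs and the test input share a cluster. In the next theorem, the labels and the loss are arbitrary, provided the loss lies in $[0,1]$.

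\begin{theorem}\label{thm:threshold}
Let $\D$ be a mixture of $\rho$-concentrated clusters $\D_1,\dots,\D_K$ whose supports are pairwise at distance at least $\eta$. Let $\tau=\eta^2/(4\rho^2)$ and $0<\gamma<1$. Given any AE $w$, let $\xi$ be the total weight of the clusters that violate
\begin{equation}\label{eq:below}
\KL(\D_k\|Q_w)\le(1-\gamma)\,\frac\tau2 .
\end{equation}
Every clairvoyant learner can be simulated from $w,\eta,\rho,\gamma$ with an additional expected loss of at most
\begin{equation}\label{eq:clair}
(n+1)\,\xi+n^2e^{-\gamma^2\tau/16}.
\end{equation}
Moreover, $\xi\le 2(\Ex(w)+\ln K)/((1-\gamma)\tau)$.
\end{theorem}

Bound \eqref{eq:clair} is a dimension-free counterpart of \eqref{eq:singh}. The proof gives a test for whether two inputs share a cluster. If $\xi=0$ and labels are constant on clusters, this test and one label per cluster give error at most $Ke^{-\gamma^2\tau/16}$.

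\begin{proof}
Write $Q=Q_w$. Let $\theta=(P,P')$ range over pairs of distributions that have finite divergence from $Q$ and whose supports are at distance at least $\eta$. Put $\Delta_\theta=\KL(P\|Q)+\KL(P'\|Q)$. Give $\X^2$ the sum of the two coordinate metrics. We construct a $1$-Lipschitz score $S$ on $\X^2$ such that
\begin{equation}\label{eq:score}
\E_{\nu\otimes\nu}S\le0\ \text{ for all $\rho$-concentrated }\nu,\qquad
\E_{P\otimes P'}S\ge\frac\eta2\Big(1-\frac{\Delta_\theta}\tau\Big)\ \text{ for all }\theta .
\end{equation}

Let $\theta$ be drawn from any finitely supported distribution, and then draw $U\sim P\otimes P'$. Let $V$ be distributed as any finite mixture of laws $\nu\otimes\nu$ with $\nu$ $\rho$-concentrated. Couple $V$ to $U$ so as to minimize $\E\, d(U,V)$, with $V$ independent of $\theta$ given $U$. Then
\[
I(\theta;V)\le I(\theta;U)\le\E\,\KL(P\otimes P'\|Q\otimes Q)=\E\Delta_\theta .
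\]
The function $F_\theta(x,x')=d(x',\operatorname{supp}P)-d(x,\operatorname{supp}P)$ is $1$-Lipschitz, and $F_\theta(U)\ge\eta$. For each fixed $\theta$, concentration gives $\E e^{\lambda F_\theta}\le e^{\lambda^2\rho^2}$ under the marginal law of $V$. Apply \eqref{eq:dv} to the joint law of $(\theta,V)$ and the product of its marginals, with $\lambda=2\tau/\eta$:
\[
\E F_\theta(V)\le\frac{\E\Delta_\theta}{\lambda}+\lambda\rho^2=\frac\eta2\Big(1+\frac{\E\Delta_\theta}{\tau}\Big).
\]
By Kantorovich--Rubinstein duality,
\[
\max_{S\ 1\text{-Lipschitz}}\E[S(U)-S(V)]=\E\, d(U,V)\ge\E[F_\theta(U)-F_\theta(V)]\ge\frac\eta2\Big(1-\frac{\E\Delta_\theta}{\tau}\Big).
\]
The payoff $\E[S(U)-S(V)-\frac\eta2(1-\Delta_\theta/\tau)]$ is affine in $S$ and in the laws of $\theta$ and $V$. The $1$-Lipschitz functions that vanish at a fixed point form a compact convex set. The minimax theorem therefore gives one $S$ with nonnegative payoff against all these laws. Subtracting $\sup_\nu\E_{\nu\otimes\nu}S$ from it proves \eqref{eq:score}.

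Declare two inputs to share a cluster if $S\le\gamma\eta/4$. For clusters satisfying \eqref{eq:below}, the mean of $S$ is at most $0$ within a cluster and at least $\gamma\eta/2$ across clusters. Revealing one argument at a time shows that $S$ is sub-Gaussian with variance proxy $2\rho^2$ under $\D_j\otimes\D_k$. Each such decision is therefore wrong with probability at most
\[
\exp\big(-(\gamma\eta/4)^2/(4\rho^2)\big)=e^{-\gamma^2\tau/16}.
\]
A union bound over the $n+1$ inputs and their at most $n^2$ pairs gives \eqref{eq:clair}.

Finally, let $\alpha_k$ be the cluster weights. The supports are disjoint, so
\[
\sum_k\alpha_k\KL(\D_k\|Q)=\KL(\D\|Q)+\sum_k\alpha_k\ln\frac1{\alpha_k}\le\Ex(w)+\ln K .
\]
Markov's inequality gives the bound on $\xi$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

One construction shows that Theorems~\ref{thm:cohesive}, \ref{thm:main} and \ref{thm:threshold} are sharp, even if every training input is labeled.

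\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1]$ there is $\tau_0$ with the following property. Let $\tau\ge\tau_0$, $M\ge2$ and $\Delta\ge0$, and let $H=0$ or $H\ge\tau_0\tau$. There are a finite Euclidean set $\X$, numbers $\eta,\rho$ with $\eta^2/(4\rho^2)=\tau$, a family of at most $e^H$ cohesive AEs with $K=5$, and a family of labeled distributions, such that:
\begin{enumerate}
\item[(a)] each distribution consists of at most five $\rho$-concentrated clusters, pairwise at distance at least $\eta$, with a constant label on each;
\item[(b)] each distribution has an AE in the family with $\Ex(w)\le\Delta$;
\item[(c)] every learner given $M-1$ labeled examples has, on some distribution in the family,
\[
\err\ge(1-\epsilon)\min\Big\{\frac12,\ \frac{\Delta+H/M}{\tau}\Big\}.
\]
\end{enumerate}
There is also a family satisfying (a) with two clusters and a single AE, for which $\KL(\D_k\|Q_w)\le(1+\epsilon)\tau/2$ for $k=1,2$, and the lower bound in (c) is $(1-\epsilon)/2$.
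\end{theorem}

In particular, unlabeled data can save arbitrarily many labels. When $\Delta=0$, a small constant error requires $\Omega(H/\tau)$ labels without unlabeled data. With enough unlabeled data, Theorem~\ref{thm:main} needs $O(1)$ labels.

\begin{proof}
Put $\beta=\epsilon/4$, $\rho=1+1/\tau$ and $\eta=2\rho\sqrt\tau$. Let $p$ be the probability that a standard normal variable exceeds $\eta/2$, and let $\Lambda=\ln(1/p)$. As $\tau\to\infty$ we have $\Lambda=(1+o(1))\tau/2$, so we may assume $2\Lambda\le\tau/(1-\beta)$. Define
\[
a_1=\frac\Delta\Lambda,\qquad a_2=\frac{(1-\beta)H}{M\Lambda},\qquad\alpha_i=\frac{a_i}{\max(1,a_1+a_2)},
\]
and let $J_1=\lceil e^{M\Lambda}/\beta^2\rceil$ and $J_2=\lfloor e^H\rfloor$.

\emph{The distributions.} The input space has three regions. Region $0$ is a single point with label $+1$ and weight $1-\alpha_1-\alpha_2$. Region $i\in\{1,2\}$ has weight $\alpha_i$ and a hidden index $j_i\in[J_i]$. In this region the label $y$ is uniform, and $\tilde x$ is a standard Gaussian vector in $\R^{J_i}$ conditioned on $y\,\tilde x[j_i]\ge\eta/2$.

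The input is $T(\tilde x)$. The map $T$ clips each coordinate to $[-\eta/2,\eta/2]$ and then rounds it to the nearest point of a finite grid. The grid contains $\pm\eta/2$ and is fine enough that rounding moves a vector by at most $1/\tau$. We place the three regions in one Euclidean space, at distance at least $\eta$ from one another.

The two clusters of region $i$ differ by $\eta$ in coordinate $j_i$. To check concentration, extend a $1$-Lipschitz $f$ to the whole Euclidean space. Then $f(T(\tilde x))$ is a $1$-Lipschitz function of $\tilde x$ plus a term bounded by $1/\tau$. These are sub-Gaussian with constants $1$ and $1/\tau$, and the constants add by H\"older's inequality. This proves (a). The same argument applies to the image under $T$ of the unconditioned Gaussian.

\emph{The autoencoders.} There is one AE for each value of $j_2$. Its output law equals $\D$ on regions $0$ and $2$. On region $1$ it is $\alpha_1$ times the image of the unconditioned Gaussian. The code names one of these four cohesive components, and the encoder is the exact posterior. Its excess loss is thus $\KL(\D\|Q_w)\le\alpha_1\Lambda\le\Delta$, which proves (b).

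\emph{The error.} Draw $j_1,j_2$ uniformly and independently, and let the learner see the vectors $\tilde x$. Condition on the regions of all $M$ inputs. Suppose that the test input and $t$ training inputs lie in region $i\in\{1,2\}$. The remaining examples are independent of these.

Compare the law of these $t+1$ labeled examples with a null law under which the vectors are standard Gaussian and independent of the labels. The likelihood ratio is $B/(J_ip^{t+1})$, where $B$ counts the coordinates $j$ with $y\,\tilde x[j]\ge\eta/2$ in all $t+1$ examples. Under the null law, $B$ is binomial with parameters $J_i$ and $p^{t+1}$. The total variation distance is therefore at most $\frac12(J_ip^{t+1})^{-1/2}$. Every learner errs with probability $1/2$ under the null law, so its conditional error is at least
\[
\tfrac12\big(1-(J_ip^{t+1})^{-1/2}\big).
\]

In region $1$ this is at least $(1-\beta)/2$, because $t+1\le M$. Region $2$ has positive weight only if $H\ge\tau_0\tau$. There, $t$ is binomial with mean at most $(1-\beta)H/\Lambda$. For large $\tau_0$, Chebyshev's inequality gives
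\[
\Pr\big[t>(1-\beta/2)H/\Lambda\big]\le\frac{4\Lambda}{\beta^2H}\le\beta .
\]
Outside this event, $J_2p^{t+1}\ge\frac12e^{\beta H/2-\Lambda}\ge\beta^{-2}$. The error averaged over $j_1,j_2$ is thus at least
\[
\frac{(1-\beta)^2}{2}(\alpha_1+\alpha_2)\ge(1-\beta)^4\min\Big\{\frac12,\frac{\Delta+H/M}{\tau}\Big\}.
\]
Since $(1-\beta)^4\ge1-\epsilon$, this proves (c).

For the last statement, take $H=0$ and $\Delta=\Lambda$, so that $\alpha_1=1$. Each of the two clusters has divergence at most $\Lambda\le(1+\epsilon)\tau/2$ from $Q_w$, and the error is at least $(1-\beta)/2$.
\end{proof}

\section{Conclusion}

For cohesive clusters, each nat that an autoencoder wastes per input costs $1/\tau$ in worst-case classification error. The cost is the same whether the nat is lost to a poor fit or spent on describing the weights. High dimension, which is the obstacle in earlier analyses of the cluster assumption, helps here because it increases $\tau$.

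Several limitations remain. The classifiers of Section~\ref{sec:gen} are efficient once the AE is trained, but those of Section~\ref{sec:ssl} solve convex problems of exponential size. Theorem~\ref{thm:cohesive} uses the training loss only when the test input is among the unlabeled training inputs; for a network trained separately it uses the expected loss. The excess loss involves the unknown entropy, so data reveal differences between two AEs more readily than the excess itself, and we report no experiments.

The lower bounds use very high dimension, and better constants may be possible when $N$ is small relative to the sample. It would also be useful to know when the projection \eqref{eq:proj} can be approximated by training a second, Lipschitz network on the outputs of the first.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans.\ Inform.\ Theory}, 1991.

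V. Castelli and T. Cover. On the exponential value of labeled samples. \emph{Pattern Recognition Letters}, 1995.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.

K. Y. Chong and L. Feng. Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223, 2026.

F. Cozman, I. Cohen, and M. Cirelo. Semi-supervised learning of mixture models. \emph{ICML}, 2003.

I. Csisz\'ar and G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, 1984.

I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}, 2018.

B. Epstein and R. Meir. Generalization bounds for unsupervised and semi-supervised learning with autoencoders. arXiv:1902.01449, 2019.

J. Ge, S. Tang, J. Fan, and C. Jin. On the provable advantage of unsupervised pretraining. \emph{ICLR}, 2024.

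J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.

G. Hinton and R. Zemel. Autoencoders, minimum description length and Helmholtz free energy. \emph{NIPS 6}, 1994.

L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

Z. Jiang, Y. Zheng, H. Tan, B. Tang, and H. Zhou. Variational deep embedding: an unsupervised and generative approach to clustering. \emph{IJCAI}, 2017.

D. Kingma, D. Rezende, S. Mohamed, and M. Welling. Semi-supervised learning with deep generative models. \emph{NIPS}, 2014.

D. Kingma and M. Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

J. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. \emph{NeurIPS}, 2021.

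J. Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.

P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{JMLR}, 2007.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.

N. Saunshi, S. Malladi, and S. Arora. A mathematical exploration of why language models help solve downstream tasks. \emph{ICLR}, 2021.

A. Singh, R. Nowak, and X. Zhu. Unlabeled data: now it helps, now it doesn't. \emph{NIPS}, 2008.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

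C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. \emph{ICLR}, 2021.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NIPS}, 2017.

\endgroup
\end{document}
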